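\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.05in]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\B{\mathbb B}
\def\E{\mathbb E}
\def\la{\langle}
\def\ra{\rangle}
\def\ox{\bar x}
\def\h{\hfill$\square$\medskip}
\def\pf{\noindent{\bf Proof:} }
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\begin{center}
{\bf OPTIMAL RATES OF CONVERGENCE FOR THE\\ SMALLEST INTERSECTING BALL PROBLEM IN $L_p$ SPACES}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract:} \emph{The smallest intersecting ball problem} is the version of Sylvester's problem in which a ball of least radius $r$ must meet $n$ given convex sets. Nam, An and Salinas solved it in finite-dimensional normed spaces by a subgradient algorithm that projects onto every set in each iteration. Their error bound is of order $k^{-1/2}$ at best. We determine the optimal dimension-free rate of deterministic projection algorithms for every $p$-norm. In $L_p$ with $2\le p<\infty$, a new algorithm started within distance $R$ of a solution finds in $k$ iterations an intersecting ball of squared radius $r^2+O(R^2/k^2)$, with a constant that depends only on $p$. General accelerated methods give only the order $k^{-1-2/p}$. For $1<p<2$ the optimal error in the $p$th power of the radius has order $R^pk^{1-3p/2}$. We prove matching lower bounds for all $r$ and $R$, and we attain the rates with centers that converge in norm. For the sum and max norms no dimension-free rate exists.

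\medskip
\noindent{\bf Key words.} Smallest intersecting ball problem, metric projection, accelerated algorithms, lower complexity bounds, square function.}

\section{Introduction and Problem Formulation}

Let $\Omega_1,\ldots,\Omega_n$, $n>1$, be nonempty closed convex subsets of a reflexive Banach space $X$. The closed ball $\B(x;\rho)$ meets all of them exactly when $\rho$ is at least
\[
D(x)=\max\{d(x;\Omega_i): i=1,\ldots,n\}.
\]
Hence \emph{the smallest intersecting ball problem} takes the form
\begin{equation}\label{SIB}
\mbox{minimize } D(x),\quad x\in X.
\end{equation}
We write $r$ for its optimal value and $S$ for its solution set.

Nam, An and Salinas \cite[Theorem 4.1]{nas} proved that the subgradient algorithm converges to a solution of (\ref{SIB}) for any norm on $\R^m$, provided that one of the sets is bounded. An iteration of their algorithm needs one metric projection onto each $\Omega_i$. We call $n$ such projections, possibly of different points, a \emph{round}. With step sizes $\alpha_j$, their bound on the error after $k$ rounds is
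\[
\frac{d_2^2+\sum_{j=1}^\infty\alpha_j^2}{2\sum_{j=1}^k\alpha_j},
\]
where $d_2$ is the Euclidean distance from the starting point to $S$. This bound is never below $d_2/\sqrt k$. Moreover, $d_2$ can exceed the distance in the given norm by a power of $m$.

Later algorithms were designed mainly for the Euclidean norm; see \cite{agnr} for a smoothing method and \cite{zt} for a method based on zero-sum games. For that norm, Nesterov's minimax scheme \cite[Section 2.3]{nes} applied to the squared distances gives $D(x_k)^2-r^2=O(k^{-2})$, and randomization can save individual projections when $n$ is large \cite{cjjs,cjjs2}. For the $p$-norm with $p>2$, the best dimension-free estimate that we know how to obtain from the literature is
\[
D(x_k)^2-r^2=O(k^{-1-2/p}).
\]
It results from combining the minimax scheme with the method of Nemirovskii and Nesterov \cite{nn}; see also \cite{dgj}. Guzm\'an and Nemirovski \cite[Corollary 1]{gn} showed that the exponent $1+2/p$ is optimal for general smooth convex functions on $\ell_p$ balls. Faster non-Euclidean methods are known under other hypotheses, for instance for $\ell_\infty$ regression with a given matrix \cite{she}, or when a proximal map of the whole objective is available \cite{abjs}. Projections onto the separate sets do not supply such a map.

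In this paper we show that the exponent $1+2/p$ can be raised to $2$ for problem (\ref{SIB}), and we find the optimal exponent for every $p$. Except where we say otherwise, the setting is as follows:\\[1ex]
{\em $X$ is a real space $L_p(\mu)$, $1<p<\infty$, over any measure space, $S\ne\emptyset$, the starting point is the origin, and $R>0$ satisfies $d(0;S)\le R$. We put}
\[
q=\frac p{p-1},\qquad \sigma=\min\{p,2\},\qquad \nu=\frac{3\sigma}2-1 .
\]
This includes $\R^m$ with the $p$-norm, which we denote by $\ell_p^m$. If $\Omega_1$ is bounded, then $S\neq\emptyset$ by \cite[Proposition 3.2]{nas}, and $R=2D(0)+\mbox{diam}\,\Omega_1$ is a valid bound.

Our main result consists of Theorems \ref{lower} and \ref{upper}. Up to factors that depend only on $p$, the best dimension-free guarantee of a deterministic algorithm after $k$ rounds is
\begin{equation}\label{main}
D(x_k)^\sigma-r^\sigma\asymp \frac{R^\sigma}{k^{\nu}}=
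\begin{cases}
R^2/k^2&\mbox{if }2\le p<\infty,\\
R^p/k^{3p/2-1}&\mbox{if }1<p\le 2.
\end{cases}
\end{equation}
This holds for all $n>1$, $r>0$ and $R>0$. The principal new parts are the upper estimate for $p>2$ and the lower estimate for $p<2$. The upper estimate for $p\le2$ is an adaptation of \cite{nn,nes}. We also show that no dimension-free rate is possible for $p=1$ and $p=\infty$, the two non-Euclidean norms implemented in \cite{nas}, so some restriction on the norm is necessary. Throughout, we count rounds and not arithmetic operations. Auxiliary convex problems that do not involve the sets $\Omega_i$ are assumed to be solved exactly.

Section 2 collects the facts from convex analysis that we use. Section 3 contains the lower estimates. In Section 4 we present the algorithm, prove its rate, and derive a version whose centers converge in norm.

\section{Tools of Convex Analysis}

This section recalls some standard properties of projections and of regularized minimization. Products, powers and signs of functions are taken pointwise, with $\sgn0=0$, $0/0=0$ and $0^0=1$. We write $\la y,x\ra=\int yx\,d\mu$ and $J_p(t)=|t|^{p-1}\sgn t$. The gradient of $\|\cdot\|^p/p$ is $J_p$, and $J_q$ is the inverse of $J_p$. As usual, $\Pi(z;\Omega)$ is the metric projection and $N(\omega;\Omega)$ is the normal cone.

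\begin{Proposition}\label{proj}
Let $\Omega\subset X$ be nonempty, closed and convex, let $\omega=\Pi(z;\Omega)$, and let $w=z-\omega$. Then $J_p(w)\in N(\omega;\Omega)$ and
\[
\tfrac1p\|w\|^p+\la J_p(w),x-z\ra\le\tfrac1p d(x;\Omega)^p\quad\mbox{for all }x\in X.
\]
\end{Proposition}
\pf The first claim is the optimality condition for minimizing $\|z-\cdot\|^p/p$ on $\Omega$. For $\omega'\in\Omega$, convexity gives
\[
\tfrac1p\|x-\omega'\|^p\ge\tfrac1p\|w\|^p+\la J_p(w),x-z\ra+\la J_p(w),\omega-\omega'\ra,
\]
and the last term is nonnegative. \h

For a differentiable convex function $\psi$, let $B_\psi(v,u)=\psi(v)-\psi(u)-\la\nabla\psi(u),v-u\ra$. Two classical estimates are
\begin{align}
B_{\|\cdot\|^p}(v,u)&\ge 2^{2-p}\|v-u\|^p&&\mbox{if }p\ge2,\label{uc1}\\
B_{\|\cdot\|^2}(v,u)&\ge (p-1)\|v-u\|^2&&\mbox{if }1<p\le2.\label{uc2}
\end{align}
The first follows by integrating the scalar inequality $(J_p(a)-J_p(b))(a-b)\ge2^{2-p}|a-b|^p$. The second is the $2$-uniform convexity of $L_p$; see \cite{bcl}.

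We next describe a form of dual averaging \cite{nes2}. Let $K\subset X$ be closed and convex with $0\in K$. Let $0\le\psi_0\le\psi_1\le\cdots$ be continuous, differentiable, strictly convex functions with $\psi_0(0)=0$ and $\psi_0(v)/\|v\|\to\infty$ as $\|v\|\to\infty$. Let $a_t>0$, and let each $g_t$ be a maximum of finitely many continuous affine functions. Starting from $v_0=0$ and $L_0=0$, put
\begin{equation}\label{DA}
v_t=\mathop{\rm argmin}_{v\in K}\big\{L_{t-1}(v)+a_tg_t(v)+\psi_t(v)\big\},\qquad L_t=L_{t-1}+a_t\bar g_t .
\end{equation}
Here $\bar g_t$ is a convex combination of the affine pieces of $g_t$ that are active at $v_t$, chosen so that $v_t$ also minimizes $L_t+\psi_t$ on $K$. It exists by the subdifferential rules for sums and maxima. Note that $\bar g_t\le g_t$ and $\bar g_t(v_t)=g_t(v_t)$.

\begin{Proposition}\label{avg}
For every $u\in K$ and $k\ge1$,
\[
\sum_{t=1}^k\big[a_tg_t(v_t)+B_{\psi_{t-1}}(v_t,v_{t-1})\big]\le\sum_{t=1}^ka_tg_t(u)+\psi_k(u).
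\]
\end{Proposition}
\pf Let $m_t=(L_t+\psi_t)(v_t)$, so that $m_0=0$. Since $v_{t-1}$ minimizes $L_{t-1}+\psi_{t-1}$ on $K$,
\[
m_t\ge a_tg_t(v_t)+(L_{t-1}+\psi_{t-1})(v_t)\ge a_tg_t(v_t)+m_{t-1}+B_{\psi_{t-1}}(v_t,v_{t-1}).
\]
Sum over $t$ and use $m_k\le L_k(u)+\psi_k(u)$. \h

Finally, let $u_1,\ldots,u_N$ be martingale differences with $|u_i|\le1$, and let $b_i\in\R$. Azuma's inequality \cite{az} states that $|\sum b_iu_i|>\lambda$ has probability at most $2\exp(-\lambda^2/(2\sum b_i^2))$. By integration, for each $t\in[1,\infty)$ there is a constant $\gamma_t$ such that
\begin{equation}\label{azuma}
\Big(\E\Big|\sum b_iu_i\Big|^t\Big)^{1/t}\le\gamma_t\Big(\sum b_i^2\Big)^{1/2}.
\end{equation}

\section{The Smallest Intersecting Ball Problem: Lower Estimates}

In this section $X=\ell_p^m$, and we allow $1\le p\le\infty$. A \emph{$k$-query method} is a deterministic rule that selects $k$ pairs $(z,i)$, one after another, and then returns a point $\hat x$. After each selection it receives some $\omega\in\Pi(z;\Omega_i)$ and, if $z\notin\Omega_i$, some subgradient of $d(\cdot;\Omega_i)$ at $z$. The method may know $r$ and $R$, and its query points are unrestricted. For $1<p<\infty$ the answers are unique. For $p\in\{1,\infty\}$ any valid answer may be given, as in \cite[Theorem 4.1]{nas}.

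We build two polyhedra while the method runs. This is the resisting oracle technique of Nemirovski and Yudin \cite{ny}, and the division of a chain of conditions between two oracles appears in Woodworth and Srebro \cite{ws}. The additional difficulty here is that a projection depends on the whole set and is not orthogonal. We handle it by forming the normals from martingale differences.

Fix an even $N\ge4$. Let $T=\{1,\ldots,M\}$ carry the uniform probability, with expectation $\E$. For functions $u_1,\ldots,u_j$ on $T$, let $\mathcal P_j$ be the partition into their common level sets, with $\mathcal P_0=\{T\}$. We call the sequence \emph{admissible} if for each $i\le j$ we have $|u_i|\le1$, $\E(u_i\,|\,\mathcal P_{i-1})=0$, the partition $\mathcal P_i$ has at most $(8N)^i$ cells, and $|u_i|<1$ at no more than $(8N)^i$ points.

\begin{Lemma}\label{ext}
Let $u_1,\ldots,u_{j-1}$ be admissible, and let $\mathcal F$ be a family of fewer than $6N$ functions on $T$. Then there is $u_j$ such that $u_1,\ldots,u_j$ is admissible and $\E(u_jf\,|\,\mathcal P_{j-1})=0$ for all $f\in\mathcal F$.
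\end{Lemma}
\pf The conditions $\E(uf\,|\,\mathcal P_{j-1})=0$ for $f\in\mathcal F\cup\{1\}$ amount to at most $L=6N(8N)^{j-1}$ homogeneous linear equations. Let $u_j$ be an extreme point of the set of their solutions in $[-1,1]^T$. At most $L$ of its coordinates lie in $(-1,1)$. Hence $\mathcal P_j$ has at most $2(8N)^{j-1}+L\le(8N)^j$ cells. \h

Let $X$ be the $L_p$ space of three disjoint copies of $T$, which is isometric to $\ell_p^{3M}$. Its elements are triples $x=(x',x'',x''')$, and $\la y,x\ra=\E(y'x'+y''x''+y'''x''')$. Put $s_j=(-1)^j$.

\begin{Lemma}\label{normals}
Let $M$ be large enough in terms of $N$. There are numbers $\varepsilon,\Lambda>0$, a vector $y_0\in\{(1,0,0),(0,0,1)\}$, and vectors $y_j,d_j$ that depend only on $u_1,\ldots,u_j$, such that the following hold for every admissible sequence $u_1,\ldots,u_N$ and all $1\le j\le N$.
\begin{itemize}
\item[\rm(a)] We have $\la y_j,y_0\ra=0$. There is $\ox$, independent of $j$, with $\|\ox\|\le R$, $\la y_0,\ox\ra=0$ and $s_j\la y_j,\ox\ra\le-\varepsilon$.
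\item[\rm(b)] For $l>j$, each component of $y_l-y_j-d_j$ is a sum of terms $\varphi_iu_i$ with $i>j$, where $\varphi_i$ is constant on the cells of $\mathcal P_{i-1}$.
\item[\rm(c)] We have $d_j=0$ unless $1<p<2$. In that case the components of $d_j$ are scalar multiples of $u_j$, and $\la d_j,J_q(\sum_{i=0}^jc_iy_i)\ra\ge0$ for all $c_0,\ldots,c_j\ge0$.
\item[\rm(d)] If $1<p<\infty$, then $(\varepsilon/\Lambda)^\sigma\ge c'_pR^\sigma N^{-\nu}$ with $c'_p>0$ depending only on $p$, and
\[
|\la y_0,x\ra|^\sigma+|\la y_j,x\ra/\Lambda|^\sigma\le\|x\|^\sigma\quad\mbox{for all }x\in X.
\]
If $p\in\{1,\infty\}$, then $\varepsilon=R/14$ and $|\la y_j,x\ra|\le\|x\|$ for all $x\in X$.
\end{itemize}
\end{Lemma}
\pf The event $|u_i|<1$ has probability at most $\eta=(8N)^N/M$. We require $\eta\le1/4$, so that $\E u_i^2\ge3/4$. The functions $1,u_1,\ldots,u_N$ are orthogonal.

\emph{Case 1: $2\le p<\infty$.} Let $b_1=-1$ and $b_i=2s_i$ for $i>1$, so that $b_1+\cdots+b_j=s_j$. Put
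\[
y_0=(1,0,0),\qquad y_j=\Big(\frac{u_1+\cdots+u_j}{\sqrt N},0,0\Big),\qquad
\ox=\Big(-\varepsilon\sqrt N\sum_{i=1}^N\frac{b_iu_i}{\E u_i^2},0,0\Big).
\]
Then $\la y_j,\ox\ra=-\varepsilon s_j$, and $\|\ox\|\le3\gamma_p\varepsilon N$ by (\ref{azuma}). Take $\varepsilon=R/(3\gamma_pN)$ and $\Lambda=1$. Properties (a)--(c) are clear, and (d) follows from Bessel's inequality and $\|x'\|_2\le\|x'\|_p$.

\emph{Case 2: $1<p<2$.} Here $q>2$. Let $\alpha=1/(8\sqrt N)$ and $\beta=(4^{2-q}\alpha^2/2)^{1/q}\le1$. Put $y_0=(0,0,1)$ and
\[
y_j=\big(1+\alpha(2u_1+\cdots+2u_{j-1}+u_j),\ \beta u_j,\ 0\big),\qquad d_j=(\alpha u_j,-\beta u_j,0),
\]
\[
\ox=\Big(0,\ -\frac\varepsilon\beta\sum_{i=1}^N\frac{s_iu_i}{\E u_i^2},\ 0\Big),\qquad\varepsilon=\frac{R\beta}{2\sqrt N}.
\]
Then $\la y_j,\ox\ra=-\varepsilon s_j$ and $\|\ox\|\le\|\ox''\|_2\le R$. This gives (a), and (b) is immediate. By (\ref{azuma}), $\|y_j\|_q\le\Lambda:=2+\gamma_q$. Since $y_0$ and $y_j$ have disjoint supports, the displayed inequality in (d) holds. The number $\varepsilon$ is a constant multiple of $RN^{-1/2-1/q}$, and $p(1/2+1/q)=\nu$. This proves (d).

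In (c) the coefficient $c_0$ plays no role, and by homogeneity we may assume $c_1+\cdots+c_j=1$. The first two components of $\sum c_iy_i$ are then
\[
1+\zeta+\alpha c_ju_j\quad\mbox{and}\quad\beta(\xi+c_ju_j),
\]
where $\zeta$ and $\xi$ are linear combinations of $u_1,\ldots,u_{j-1}$ with $\E\zeta^2\le4\alpha^2N=1/16$ and $|\xi|\le1-c_j$. Since $\E(u_j\,|\,\mathcal P_{j-1})=0$, the pairing in (c) equals
\[
\alpha\,\E\,u_j\big[J_q(1+\zeta+\alpha c_ju_j)-J_q(1+\zeta)\big]-\beta^q\,\E\,u_j\big[J_q(\xi+c_ju_j)-J_q(\xi)\big].
\]
The first integrand is nonnegative because $J_q$ is increasing. By Chebyshev's inequality, the event $\{|\zeta|\le1/2,\ |u_j|=1\}$ has probability at least $1/2$. On this event the integrand is at least $(q-1)4^{2-q}\alpha c_j$, since $J_q'\ge(q-1)4^{2-q}$ on $[1/4,\infty)$. The second integrand is at most $(q-1)c_j$, since $J_q'\le q-1$ on $[-1,1]$. Thus the pairing is at least $(q-1)c_j(4^{2-q}\alpha^2/2-\beta^q)=0$.

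\emph{Case 3: $p\in\{1,\infty\}$.} Consider the martingales
\[
\pi_j=\prod_{i=1}^j(1+u_i),\qquad\rho_j=1+2\sum_{i=1}^js_i2^{1-i}\pi_{i-1}u_i .
\]
We have $\pi_j\ge0$ and $\E\pi_j=1$. The functions $\chi_i=2^{-i}\pi_i$ take values in $[0,1]$, decrease with $i$, and satisfy $2^{1-i}\pi_{i-1}u_i=2\chi_i-\chi_{i-1}$. Their alternating sums are bounded by $1$ in absolute value, so $|\rho_j|\le7$.

Let $e_i=\E\pi_{i-1}^2u_i^2$. Then $\E\pi_i^2=\E\pi_{i-1}^2+e_i$ and $|e_i-\E\pi_{i-1}^2|\le4^N\eta$. By induction, $e_i\to2^{i-1}$ as $M\to\infty$, uniformly over admissible sequences. Orthogonality of martingale increments gives
\[
\E\pi_j\rho_N=\E\pi_N\rho_j=1+2\sum_{i=1}^js_i2^{1-i}e_i\longrightarrow s_j .
\]
For large $M$ we therefore have $s_j\E\pi_j\rho_N=s_j\E\pi_N\rho_j\ge1/2$. Take $y_0=(0,0,1)$. For $p=\infty$, put $y_j=(\pi_j,0,0)$ and $\ox=(-R\rho_N/7,0,0)$. For $p=1$, put $y_j=(\rho_j/7,0,0)$ and $\ox=(-R\pi_N,0,0)$. All four properties follow. \h

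\begin{Theorem}\label{lower}
Let $1\le p\le\infty$ and $k\ge1$. There is a dimension $m$ with the following property. For all $r,R>0$ and every $k$-query method in $\ell_p^m$, there are compact convex sets $\Omega_1,\Omega_2$ with optimal radius $r$ and $d(0;S)\le R$, and valid answers to the queries, for which the output satisfies
\[
D(\hat x)^\sigma\ge r^\sigma+c_p\frac{R^\sigma}{k^\nu}\quad\mbox{if }1<p<\infty,\qquad\quad D(\hat x)\ge\frac R{14}\quad\mbox{if }p\in\{1,\infty\}.
\]
The constant $c_p>0$ depends only on $p$.
\end{Theorem}
\pf Let $N=2k+2$. After inserting idle queries, we may assume that the method queries points $z_1,\ldots,z_N$, that $z_j$ is addressed to $\Omega_1$ for odd $j$ and to $\Omega_2$ for even $j$, and that $z_{N-1}=z_N=\hat x$.

When $z_j$ arrives, choose $u_j$ by Lemma \ref{ext}, with $\mathcal F$ consisting of the components of $z_1,\ldots,z_j$ and of the earlier answers $\omega_1,\ldots,\omega_{j-1}$. Put
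\[
\Theta_j=\big\{x:\ s_j\la y_0,x\ra\le-r,\ \ s_j\la y_i,x\ra\le-\varepsilon\mbox{ for }1\le i\le j,\ i\equiv j\ (\mbox{mod }2)\big\}.
\]
This set is nonempty. Indeed, for any admissible continuation of $u_1,\ldots,u_j$ it contains $\ox-s_jry_0$ by (a). Answer with some $\omega_j\in\Pi(z_j;\Theta_j)$ and, if $z_j\ne\omega_j$, a subgradient of $d(\cdot;\Theta_j)$ at $z_j$. At the end, choose a closed ball $B$ that contains all $\omega_j$ and both points $\ox\pm ry_0$, and set
\[
\Omega_1=\Theta_{N-1}\cap B,\qquad\Omega_2=\Theta_N\cap B.
\]

We first check that the answers are valid. For $l>j$, the choice of the $u_i$ together with (b) and (c) gives $\la y_l-y_j,\omega_j\ra=\la d_j,\omega_j\ra$ and $\la d_j,z_j\ra=0$. Hence
\[
s_j\la y_l-y_j,\omega_j\ra=-\la d_j,s_j(z_j-\omega_j)\ra .
\]
The right side vanishes unless $1<p<2$. In that case Proposition \ref{proj} and the description of the normal cone of a polyhedron give $s_j(z_j-\omega_j)=J_q(\sum_{i=0}^jc_iy_i)$ with $c_i\ge0$, so the right side is nonpositive by (c). In all cases $s_j\la y_l,\omega_j\ra\le s_j\la y_j,\omega_j\ra\le-\varepsilon$. Thus $\omega_j$ lies in the set $\Omega_i$ to which $z_j$ was addressed. Since $\Omega_i\subset\Theta_j$, we have $d(\cdot;\Omega_i)\ge d(\cdot;\Theta_j)$, with equality at $z_j$. Both the projection and the subgradient are therefore valid for $\Omega_i$.

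The constraints involving $y_0$ force $D\ge r$, and the points $\ox\pm ry_0$ show that $D(\ox)\le r$. So the optimal radius is $r$ and $d(0;S)\le R$.

Finally, $\la y_N-y_{N-1},\hat x\ra=0$ by (b), (c) and the choice of $u_{N-1}$ and $u_N$. Let $a\in\Pi(\hat x;\Omega_2)$ and $b\in\Pi(\hat x;\Omega_1)$. Then
\[
\la y_0,\hat x-a\ra+\la y_0,b-\hat x\ra\ge2r,\qquad\la y_N,\hat x-a\ra+\la y_{N-1},b-\hat x\ra\ge2\varepsilon .
\]
For $p\in\{1,\infty\}$, the second inequality and (d) give $D(\hat x)\ge R/14$. For $1<p<\infty$, property (d) and the triangle inequality in $\ell_\sigma^2$ give
\[
2D(\hat x)\ge\|\hat x-a\|+\|b-\hat x\|\ge2\big(r^\sigma+(\varepsilon/\Lambda)^\sigma\big)^{1/\sigma}.
\]
Since $N\le4k$, the theorem follows. \h

\begin{Remark}{\rm
For $n>2$, add the sets $\Omega_3=\cdots=\Omega_n=X$. Then $k$ rounds contain only $2k$ informative queries, which yields the lower estimate in (\ref{main}) for every $n$. For $p\in\{1,\infty\}$ and $r=R/28$, the theorem says that no number of rounds independent of the dimension guarantees a radius below $2r$.}
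\end{Remark}

\section{Accelerated Algorithm and Its Implementation}

For $p>2$ the curvature of $\|\cdot\|^p$ at a residual $w$ is governed by the weight $|w|^{p-2}$, which differs from set to set and from step to step. Our algorithm works with a single weight, built from the square function of its own steps. It also keeps a separate center $c_{i,t}$ for each set. Where the residual of a set is too large for the common weight, a small move of that center toward the set offsets the excess curvature. All these moves are bounded pointwise by one function, and for this reason $n$ does not enter the estimates.

The underlying scheme is Nesterov's minimax method \cite{nes}. Diagonal weights built from the movement of the iterates were used by Ene, Nguyen and Vladu \cite{env}, and the link between such weights and square function inequalities appears in Foster, Rakhlin and Sridharan \cite{frs}. The separate centers and their correction are the new ingredients.

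\medskip
\noindent{\bf Algorithm.} Fix a closed convex set $K$ containing $0$, for example $K=X$ or $K=\B(0;R)$. Fix also a number of steps $k$ and, if $p\ge2$, a parameter $\theta\ge1$. Put $\kappa=4p\theta$ and
\[
A_t=(t/p)^p,\qquad a_t=A_t-A_{t-1},\qquad\tau_t=a_t/A_t.
\]
Start with $x_0=v_0=c_{i,0}=0$, $L_0=0$ and $Q_{-1}=Q_0=0$. For $t=1,\ldots,k$, perform the following steps.
\begin{enumerate}
\item For each $i$, let $z_{i,t}=(1-\tau_t)c_{i,t-1}+\tau_tv_{t-1}$ and $w_{i,t}=z_{i,t}-\Pi(z_{i,t};\Omega_i)$. Put
\[
\ell_{i,t}(x)=\tfrac1p\|w_{i,t}\|^p+\la J_p(w_{i,t}),x-z_{i,t}\ra,\qquad g_t=\max_i\ell_{i,t}.
\]
\item Compute $v_t$ and $L_t$ by (\ref{DA}), where for $t\ge0$
\[
\psi_t(v)=\begin{cases}
8p\kappa^{p-2}\displaystyle\int\big(p\,Q_{t-1}^{p-2}v^2+(12p)^{p/2}|v|^p\big)\,d\mu&\mbox{if }p\ge2,\\[2ex]
\dfrac{2\lambda^{p-2}}{p(p-1)}\|v\|^2\quad\mbox{with }\lambda=\dfrac R{\sqrt{(p-1)k}}&\mbox{if }p<2.
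\end{cases}
\]
\item Put $\Delta_t=v_t-v_{t-1}$ and $Q_t=(Q_{t-1}^2+\Delta_t^2)^{1/2}$. Let $h_t=\Delta_t^2/(\theta Q_t)$ if $p\ge2$, and $h_t=0$ if $p<2$. Update
\[
x_t=(1-\tau_t)x_{t-1}+\tau_tv_t,\qquad c_{i,t}=(1-\tau_t)c_{i,t-1}+\tau_t\big(v_t-h_t\sgn w_{i,t}\big).
\]
\end{enumerate}
Each iteration uses one round. Note that $Q_t$ and $h_t$ are functions in $X$, that $x_t\in K$, and that the $\psi_t$ satisfy the assumptions of Proposition \ref{avg}. By Proposition \ref{proj} and the mean value theorem,
\begin{equation}\label{basic}
g_t\le D^p/p,\qquad a_t\le(t/p)^{p-1},\qquad A_t\tau_t^p\le1.
\end{equation}

The analysis for $p\ge2$ rests on two scalar inequalities. The point of the first is that its remainder does not depend on $w$.

\begin{Lemma}\label{correct}
Let $p\ge2$, $w,\delta\in\R$, $s\ge4p|\delta|$ and $\eta=4p\delta^2/s$. Then
\[
\tfrac1p|w+\delta-\eta\sgn w|^p\le\tfrac1p|w|^p+J_p(w)\delta+4p\,s^{p-2}\delta^2.
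\]
\end{Lemma}
\pf We may assume $\delta\neq0$. Since $\eta\le|\delta|$, the increment $e=\delta-\eta\sgn w$ satisfies $|e|\le2|\delta|\le s/(2p)$. With $W=\max\{|w|,s\}$ we get
\[
(|w|+|e|)^{p-2}\le\big(1+\tfrac1{2p}\big)^{p-2}W^{p-2}\le2W^{p-2}.
\]
Taylor's formula now gives
\[
\tfrac1p|w+e|^p\le\tfrac1p|w|^p+J_p(w)\delta-\eta|w|^{p-1}+4pW^{p-2}\delta^2.
\]
If $|w|\le s$, this implies the claim. If $|w|>s$, then $\eta|w|^{p-1}\ge4p|w|^{p-2}\delta^2$, so the last two terms have a nonpositive sum. \h

\begin{Lemma}\label{square}
Let $p\ge2$ and $\Delta_1,\ldots,\Delta_k\in\R$. Put $Q_t=(\Delta_1^2+\cdots+\Delta_t^2)^{1/2}$ and $Q_{-1}=Q_0=0$. Then
\[
Q_k^p\le\sum_{t=1}^k\big(p\,Q_{t-2}^{p-2}\Delta_t^2+(3p)^{p/2}|\Delta_t|^p\big).
\]
\end{Lemma}
\pf By convexity, $Q_t^p-Q_{t-1}^p\le\frac p2Q_t^{p-2}\Delta_t^2$. Let $e=\Delta_{t-1}^2+\Delta_t^2$, where $\Delta_0=0$, so that $Q_t^2=Q_{t-2}^2+e$. If $e\le Q_{t-2}^2/p$, then $Q_t^{p-2}\le2Q_{t-2}^{p-2}$. Otherwise $Q_t^2\le(p+1)e$, and
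\[
Q_t^{p-2}\Delta_t^2\le(p+1)^{p/2-1}e^{p/2}\le(3p)^{p/2-1}\big(|\Delta_{t-1}|^p+|\Delta_t|^p\big).
\]
It remains to sum over $t$. \h

\begin{Proposition}\label{key}
Let $p\ge2$ and $\theta\ge1$. For every $u\in K$, the algorithm satisfies
\begin{equation}\label{est}
D(x_k)\le\Big(1+\frac1{2\theta^2}\Big)\bigg[D(u)^p+\frac1{2\theta^2}\Big(\frac{16p^{5/2}\theta\|u\|}k\Big)^p\bigg]^{1/p}.
\end{equation}
\end{Proposition}
\pf Fix $i$ and let $f_i=d(\cdot;\Omega_i)^p/p$. By Steps 1 and 3,
\[
c_{i,t}-\Pi(z_{i,t};\Omega_i)=w_{i,t}+\tau_t\Delta_t-\tau_th_t\sgn w_{i,t}.
\]
Apply Lemma \ref{correct} pointwise with $\delta=\tau_t\Delta_t$ and $s=\kappa\tau_tQ_t$, for which $\eta=\tau_th_t$. Integration gives
\[
f_i(c_{i,t})\le\ell_{i,t}(z_{i,t}+\tau_t\Delta_t)+4p\kappa^{p-2}\tau_t^p\int Q_t^{p-2}\Delta_t^2\,d\mu .
\]
Since $z_{i,t}+\tau_t\Delta_t=(1-\tau_t)c_{i,t-1}+\tau_tv_t$ and $\ell_{i,t}$ is an affine minorant of $f_i$,
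\begin{equation}\label{affine}
A_t\,\ell_{i,t}(z_{i,t}+\tau_t\Delta_t)\le A_{t-1}f_i(c_{i,t-1})+a_tg_t(v_t).
\end{equation}
We sum over $t$, using (\ref{basic}) and $\sum_tQ_t^{p-2}\Delta_t^2\le Q_k^p$, and obtain
\begin{equation}\label{e1}
A_kf_i(c_{i,k})\le\sum_{t=1}^ka_tg_t(v_t)+4p\kappa^{p-2}\|Q_k\|^p .
\end{equation}

Next we bound the sum on the right. By (\ref{uc1}) and Lemma \ref{square},
\[
\sum_{t=1}^kB_{\psi_{t-1}}(v_t,v_{t-1})\ge8p\kappa^{p-2}\sum_{t=1}^k\int\big(p\,Q_{t-2}^{p-2}\Delta_t^2+(3p)^{p/2}|\Delta_t|^p\big)d\mu\ge8p\kappa^{p-2}\|Q_k\|^p .
\]
H\"older's inequality, followed by a comparison of $\|Q_k\|^2$ with $4p\|u\|^2$, gives
\[
p\int Q_{k-1}^{p-2}u^2\,d\mu\le p\|Q_k\|^{p-2}\|u\|^2\le\tfrac14\|Q_k\|^p+(4p)^{p/2}\|u\|^p .
\]
Hence $\psi_k(u)\le8p\kappa^{p-2}\big(\frac14\|Q_k\|^p+(16p)^{p/2}\|u\|^p\big)$. Proposition \ref{avg}, (\ref{basic}) and (\ref{e1}) now yield
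\[
A_kf_i(c_{i,k})+2p\kappa^{p-2}\|Q_k\|^p\le A_kD(u)^p/p+8p\kappa^{p-2}(16p)^{p/2}\|u\|^p .
\]
Multiply by $p/A_k$ and put $b=p\kappa\|Q_k\|/k$. The result is
\begin{equation}\label{e2}
d(c_{i,k};\Omega_i)^p+\frac{b^p}{8\theta^2}\le D(u)^p+\frac1{2\theta^2}\Big(\frac{16p^{5/2}\theta\|u\|}k\Big)^p .
\end{equation}

It remains to pass from $c_{i,k}$ to the common center $x_k$. Step 3 gives
\[
A_k(x_k-c_{i,k})=\sum_{t=1}^ka_th_t\sgn w_{i,t}.
\]
Here $a_t/A_k\le p/k$ and $0\le h_t\le2(Q_t-Q_{t-1})/\theta$. Therefore $|x_k-c_{i,k}|\le2pQ_k/(\theta k)$ pointwise, and $\|x_k-c_{i,k}\|\le b/(2p\theta^2)$. H\"older's inequality with the weights $1$ and $1/(8\theta^2)$ gives
\[
d(x_k;\Omega_i)\le d(c_{i,k};\Omega_i)+\frac1{8\theta^2}\cdot b\cdot\frac4p
\le\Big(d(c_{i,k};\Omega_i)^p+\frac{b^p}{8\theta^2}\Big)^{1/p}\Big(1+\frac{(4/p)^q}{8\theta^2}\Big)^{1/q}.
\]
Since $(4/p)^q\le4$, the last factor is at most $1+1/(2\theta^2)$. Now use (\ref{e2}) and take the maximum over $i$. \h

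We can now prove the upper estimate in (\ref{main}).

\begin{Theorem}\label{upper}
Let $1<p<\infty$ and $k\ge1$. Suppose that $K$ contains a solution $\ox$ of (\ref{SIB}) with $\|\ox\|\le R$. Define $\hat x\in K$ as follows.
\begin{itemize}
\item If $p<2$, run the algorithm and let $\hat x=x_k$.
\item If $p\ge2$, run it with $\theta=1$, and put $V=D(x_k)$ and $E=16p^{5/2}R/k$. If $V\le3E$, let $\hat x=x_k$. Otherwise let $\hat x$ be the point $x_k$ of a second run with $\theta=2V/(3E)-1$.
\end{itemize}
This takes at most $2k+1$ rounds, and
\[
D(\hat x)^\sigma\le r^\sigma+C_p\frac{R^\sigma}{k^\nu},\qquad\mbox{where }\ C_p=\begin{cases}6000\,p^5&\mbox{if }p\ge2,\\16/(p-1)&\mbox{if }p<2.\end{cases}
\]
\end{Theorem}
\pf Let $p\ge2$. If $V\le3E$, then $D(\hat x)^2\le9E^2$. Suppose that $V>3E$, so that $\theta>1$ in the second run. Estimate (\ref{est}) for the first run, with $u=\ox$, gives $r\le V\le\frac32(r+E)$. Since $V=\frac32(\theta+1)E$, it follows that
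\[
\theta E\le r\le3\theta E.
\]
Estimate (\ref{est}) for the second run then gives $D(\hat x)\le r(1+\frac1{2\theta^2})^{1+1/p}$. Hence
\[
D(\hat x)^2\le r^2\Big(1+\frac1{2\theta^2}\Big)^3\le r^2+\frac{19r^2}{8\theta^2}\le r^2+22E^2 .
\]
In both cases the claim follows, because $22\cdot16^2<6000$.

Let $p<2$. Then $c_{i,t}=x_t$ for all $i$. From $|J_p(a)-J_p(b)|\le2|a-b|^{p-1}$ we get
\[
\tfrac1p|w+\delta|^p\le\tfrac1p|w|^p+J_p(w)\delta+\tfrac2p|\delta|^p .
\]
We use this in place of Lemma \ref{correct}, together with (\ref{basic}) and (\ref{affine}), which hold for all $p$. This gives
\[
A_kD(x_k)^p/p\le\sum_{t=1}^ka_tg_t(v_t)+\frac2p\sum_{t=1}^k\|\Delta_t\|^p .
\]
By (\ref{uc2}) and the inequality $\|\Delta_t\|^p\le\lambda^p+\lambda^{p-2}\|\Delta_t\|^2$, we have $\frac2p\|\Delta_t\|^p\le\frac2p\lambda^p+B_{\psi_{t-1}}(v_t,v_{t-1})$. Moreover, $\psi_k(\ox)\le2k\lambda^p/p$. Proposition \ref{avg} therefore yields
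\[
D(x_k)^p-r^p\le\frac{4k\lambda^p}{A_k}=\frac{4p^pR^p}{(p-1)^{p/2}k^{3p/2-1}}\le\frac{16R^p}{(p-1)k^\nu},
\]
as claimed. \h

Theorem 4.1 of \cite{nas} also asserts that the centers converge. We can keep this conclusion, in infinite dimensions too, and without fixing $k$ in advance. To do so we restart from points produced by an outer approximation scheme in the spirit of Haugazeau \cite{hau}. Let $\mathcal M(\xi,\rho,k)$ be the output of the procedure of Theorem \ref{upper} with the origin moved to $\xi$, with $K=\B(\xi;\rho)$, and with $\rho$ in place of $R$. This point is defined and lies in $\B(\xi;\rho)$ whether or not the ball meets $S$.

\begin{Theorem}\label{strong}
Let $1<p<\infty$ and $H_0=X$. For $j=0,1,\ldots$, put $\xi_j=\Pi(0;H_j)$, and let $\hat x_j$ minimize $D(x)^\sigma+2^{-j\nu}R^{\sigma-1}\|x-\xi_j\|$ among the points
\[
\mathcal M(0,R,2^j)\quad\mbox{and}\quad\mathcal M(\xi_j,4^{-l}R,2^{j-l}),\quad l=0,\ldots,j.
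\]
Choose $\xi_j^*\in\partial D(\xi_j)$ and set
\[
H_{j+1}=\{x\in H_j:\ D(\xi_j)+\la\xi_j^*,x-\xi_j\ra\le D(\hat x_j)\}.
\]
Then $\hat x_j$ is obtained within $k_j=24\cdot2^j$ rounds in total, and
\begin{equation}\label{any}
D(\hat x_j)^\sigma-r^\sigma\le24^\nu(C_p+2)R^\sigma/k_j^\nu .
\end{equation}
Moreover, $\hat x_j$ converges in norm to the solution $\Pi(0;S)$, and $D(\hat x_j)^\sigma-r^\sigma=o(k_j^{-\nu})$.
\end{Theorem}
\pf A point $\mathcal M(\cdot,\cdot,k)$ and its value cost at most $2k+2\le4k$ rounds. One further round gives $D(\xi_j)$ and a subgradient $\xi_j^*$. So stage $j$ costs at most $12\cdot2^j$ rounds, and stages $0,\ldots,j$ cost at most $k_j$.

The sets $H_j$ are closed, convex and decreasing, and they contain $S$. Hence $\|\xi_j\|$ is nondecreasing and at most $d(0;S)\le R$. For $l>j$ the midpoint of $\xi_j$ and $\xi_l$ lies in $H_j$, so its norm is at least $\|\xi_j\|$. By uniform convexity of $X$, the sequence $\xi_j$ is Cauchy. Let $\ox$ be its limit.

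The first candidate at stage $j$ lies within $2R$ of $\xi_j$. Comparing $\hat x_j$ with it and using Theorem \ref{upper}, we get (\ref{any}). Since $\xi_{j+1}\in H_{j+1}$ and $D$ is $1$-Lipschitz,
\[
D(\xi_j)\le D(\hat x_j)+\|\xi_{j+1}-\xi_j\|\longrightarrow r.
\]
Thus $\ox\in S$. As $\|\ox\|\le d(0;S)$, we have $\ox=\Pi(0;S)$.

Now fix $l$. For large $j$ the ball $\B(\xi_j;4^{-l}R)$ contains $\ox$, so Theorem \ref{upper} applies to the candidate with index $l$. Since $2\sigma-\nu\ge1$, comparison with this candidate gives
\[
2^{j\nu}\big(D(\hat x_j)^\sigma-r^\sigma\big)+R^{\sigma-1}\|\hat x_j-\xi_j\|\le(C_p+1)R^\sigma2^{-l}.
\]
Both terms on the left are nonnegative and $l$ is arbitrary, so both tend to zero. \h

The last assertion does not conflict with Theorem \ref{lower}, where the sets depend on $k$.

\begin{Remark}{\rm
For $p\ge2$ and $r>0$, Theorem \ref{upper} gives
\[
D(\hat x)-r\le\min\Big\{\frac{\sqrt{C_p}\,R}k,\ \frac{C_pR^2}{2rk^2}\Big\}.
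\]
Thus a radius of at most $(1+\epsilon)r$ is reached in $O(1+p^{5/2}R/(r\sqrt\epsilon))$ rounds. If no bound $R$ is known, one can take $K=X$ and $\theta=k$. Estimate (\ref{est}) then still gives $D(x_k)-r=O(k^{-2})$, with a constant that depends only on $p$, $r$ and $d(0;S)$.}
\end{Remark}

\begin{Example}{\rm
Let $K=X=\ell_p^m$ with $p\ge2$, and let the targets be boxes with sides parallel to the axes, like the squares in \cite{nas}. The projections in Step 1 truncate each coordinate, and Steps 1 and 3 take $O(nm)$ operations. By the minimax theorem, Step 2 amounts to maximizing the concave function
\[
\beta\longmapsto\min_{v}\Big\{L_{t-1}(v)+a_t\sum_{i=1}^n\beta_i\ell_{i,t}(v)+\psi_t(v)\Big\}
\]
on the unit simplex of $\R^n$. The inner minimum splits into $m$ strictly monotone scalar equations,
\[
8p^2\kappa^{p-2}\big(2Q_{t-1}^{p-2}v+(12p)^{p/2}J_p(v)\big)=-\nabla L_{t-1}-a_t\sum_{i=1}^n\beta_iJ_p(w_{i,t}).
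\]
For a maximizing $\beta$ their solution is $v_t$, and $\bar g_t=\sum_i\beta_i\ell_{i,t}$. The algorithm stores $O(nm)$ numbers, however many steps it takes.}
\end{Example}

\end{document}
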